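# A Mixing-Time Integral for Uniform Convergence on Text Data

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

We prove an agnostic uniform convergence bound for next-token prediction from a single text, for bounded loss classes of finite pseudo-dimension. The source may have unbounded context and need not be stationary. Dependence enters only through the time that one future window, given the worst past, needs to come within total variation distance $\xi$ of its limiting law. Our bound integrates this time over all $\xi$. If the distance after $k$ tokens is $O(k^{-r})$, the error on $N$ windows is $O(N^{-1/2})$ for every $r>1/2$, whereas blocking gives $N^{-r/(2r+1)}$. For power-law mixing we also prove lower bounds that match up to constants. These require small error and failure probability, a mixing scale that is at least logarithmic, and a restriction on the dimension when $r=1/2$.

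## 2 Introduction

Snoeck [2025] showed that a loss class of pseudo-dimension $d$ converges uniformly on a subsample of
$$O\!\left(\frac{(m+1)\,T_{\mathrm{chain}}(\epsilon\delta/6)}{\epsilon^2}\Big(d\ln\frac1\epsilon+\ln\frac1\delta\Big)\right)\tag{1}$$
tokens from a binary source with context length $m$. Here $T_{\mathrm{chain}}$ is the mixing time of the chain of $(m+1)$-grams. Like the blocking method of Yu [1994], the proof chooses one lag beyond which dependence is negligible and pays for that lag in full. Agarwal and Duchi [2013], Kuznetsov and Mohri [2017] and Abélès et al. [2025] make a similar choice for non-Markov data, under conditions on a single future observation. If the influence of the past after $k$ steps is $\phi(k)\approx k^{-r}$, balancing $\phi(k)$ against $\sqrt{k/N}$ gives error $N^{-r/(2r+1)}$. This is the rate of Abélès et al. [2025], who only need expected losses to mix.

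Faster rates are known under other hypotheses. For stationary sequences whose entire future is $\beta$-mixing, Arcones and Yu [1994] and Doukhan et al. [1995] reach $N^{-1/2}$ when $r>1$. Deb and Mukherjee [2024] obtain $N^{-r/(r+1)}$ for $r<1$ under sup-norm bracketing. Chen et al. [2026] find the optimal VC rate under Dobrushin's condition. For a *single* bounded function of a stationary sequence, Peligrad et al. [2007] prove sub-Gaussian concentration under a condition of the type introduced by Maxwell and Woodroofe [2000]. That condition holds for $r>1/2$.

This paper reaches the threshold $r>1/2$ uniformly over any bounded class of finite pseudo-dimension, without stationarity, bracketing or mixing of the joint future. Theorem 4 bounds the error by an integral over the mixing times of the learner's own window. For $\phi(k)=O(k^{-r})$ and fixed $d,\delta$, the rates are:

| | $r>1/2$ | $r=1/2$ | $r<1/2$ |
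|---|---|---|---|
| One lag | $N^{-r/(2r+1)}$ | $N^{-1/4}$ | $N^{-r/(2r+1)}$ |
| Theorem 4 | $N^{-1/2}$ | $N^{-1/2}\ln^{3/2}N$ | $(\ln N/N)^{r}$ |

Under the side conditions of Corollary 5, all three rates are optimal for uniform convergence, logarithms included. In the setting of Snoeck [2025], the theorem replaces (1) by $O(T_{\mathrm{chain}}(1/4)(d+\ln(1/\delta))/\epsilon^2)$ consecutive windows, over any finite vocabulary.

## 3 Preliminaries

Let $\mathcal V=\{0,1,\dots,|\mathcal V|-1\}$ be a finite vocabulary with $|\mathcal V|\ge2$. A **source** $f$ starts from a prompt and generates random tokens $v_1,v_2,\dots$. The law of each token may depend on its position and on the whole past. A hypothesis $g\in\mathcal G$ reads $n$ tokens $x$ and returns a distribution $G(x)$ on $\mathcal V$.

The learner sees $v_{1:N+n}$, which consists of the **windows** $Z_t=v_{t:t+n}$ for $1\le t\le N$. For $t\ge0$, let $\mathcal F_t$ be generated by the prompt and $v_{1:t+n}$. For $t<0$, put $\mathcal F_t=\mathcal F_0$. We assume that the law of $Z_t$ has a limit $\pi$, and write $\pi h$ for the mean of a function $h$ under $\pi$.

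With $e_u$ the point mass at $u$, the squared loss is
$$\ell_g(x,u)=\tfrac12\|G(x)-e_u\|_2^2\in[0,1].$$
The **pseudo-dimension** of $\ell_{\mathcal G}=\{\ell_g:g\in\mathcal G\}$ is the VC dimension of the subgraphs $\{(z,y):y<\ell_g(z)\}$. Suppose it is at most $d$, where $d\ge1$. By Haussler [1995], for every $u\in(0,1]$ the class contains a $u$-net in $L_1(\pi)$ of size at most
$$e(d+1)(2e/u)^d\le(30/u)^d.\tag{2}$$

**Definition 1.** *The risk of $g$ is $L(g)=\pi\ell_g$, and its excess risk is $L(g)-\inf_{\mathcal G}L$. The uniform deviation is*
$$\Delta_N=\sup_{g\in\mathcal G}\Big|\frac1N\sum_{t=1}^N\ell_g(Z_t)-L(g)\Big|.$$

An empirical risk minimizer has excess risk at most $2\Delta_N$. The letters $c,C$ denote positive universal constants that may change between occurrences. Subscripts indicate dependence on a parameter. We abbreviate
$$\Lambda(y)=\min\{1,\sqrt{y/N}\}.$$

## 4 Main Result

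We first relate $L$ to the error $er(f,g)=\mathbb E\|F-G\|_2^2$ of Snoeck [2025], in which $F$ is the true next-token distribution and the context is stationary.

**Observation 2.** *For a mixing source with finite context length $m\ge n$, expanding the square gives $2L(g)=er(f,g)+1-\mathbb E\|F\|_2^2$. Thus the excess of $er(f,g)$ over its infimum is twice the excess risk.*

For binary tokens, Snoeck's loss $G_1(x)^2-2uG_1(x)$ equals $\ell_g(x,u)-u$, so the two loss classes have the same pseudo-dimension. The mean of that loss omits a term independent of $g$, and we read (1) with this centering. Our upper bound holds for every $[0,1]$-valued loss, so after rescaling it also applies directly to Snoeck's loss.

**Definition 3.** *Put $\phi(0)=1$, and for $k\ge1$ let*
$$\phi(k)=\sup_{t\ge0}\ \operatorname{ess\,sup}\ d_{TV}\big(\mathbb P[Z_{t+k}\in\cdot\mid\mathcal F_t],\pi\big).$$
*The window mixing time is $T(\xi)=\min\{k\ge1:\phi(k)\le\xi\}$, with $\min\emptyset=\infty$.*

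By convexity of total variation, $\phi$ is non-increasing. If the source has context length $m\ge n$, then $T\le T_{\mathrm{chain}}$, because a window is a function of an $(m+1)$-gram.

**Theorem 4.** *Let $f$ be any source with limiting window law $\pi$, and let $\ell_{\mathcal G}$ be a class of $[0,1]$-valued losses with pseudo-dimension at most $d$. For all $N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Delta_N\le C\int_0^1\min\left\{1,\sqrt{\frac{T(\xi)\big(d\ln(e/\xi)+\ln(1/\delta)\big)}{N}}\right\}d\xi.$$

**Corollary 5.** *Let $\epsilon,\delta\in(0,1/2]$.*

*(i) For a source with context length $m\ge n$, we have $\mathbb P[\Delta_N>\epsilon]\le\delta$ whenever $N\ge C\,T_{\mathrm{chain}}(1/4)(d+\ln(1/\delta))/\epsilon^2$.*

*(ii) Fix $\mathcal V$, $a>0$ and $\tau_0\ge1$. Let $N^*$ be the least integer such that $\mathbb P[\Delta_N>\epsilon]\le\delta$ for all $N\ge N^*$, all $n$, all loss classes of pseudo-dimension at most $d$, and all sources with $T(\xi)\le\tau_0\xi^{-a}$ on $(0,1)$. Then $N^*\le C_a\tau_0\Gamma$, where*
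$$\Gamma=\begin{cases}\epsilon^{-2}\big(d+\ln\frac1\delta\big),&a<2,\\[2pt] \epsilon^{-2}\ln^2\frac1\epsilon\,\big(d\ln\frac1\epsilon+\ln\frac1\delta\big),&a=2,\\[2pt] \epsilon^{-a}\big(d\ln\frac1\epsilon+\ln\frac1\delta\big),&a>2.\end{cases}$$

*(iii) Suppose that $\epsilon,\delta\le c_a$ and $\tau_0\ge18+6\log_{|\mathcal V|}(6d/\epsilon)$. If $a=2$, suppose also that $d\le\epsilon^{-1/3}$. Then $N^*\ge c_a\tau_0\Gamma$.*

The exponent of the introduction is $r=1/a$. As an example, let each token be a fresh fair bit with probability $1/2$. Otherwise let it copy the token $B$ places back, where $B\in\{1,\dots,m\}$ is drawn afresh and $\mathbb P[B\ge k]\le k^{-r}$. Tracing a token back to a fresh bit takes a geometric number of jumps. A union bound therefore gives $\phi(k)\le C_r(n+1)(k-n)^{-r}$ for $k>n$. For $r>1/2$, it follows that $C_{r,n}(d+\ln(1/\delta))/\epsilon^2$ tokens suffice, whatever $m$ is. In contrast, $T_{\mathrm{chain}}(1/4)>m$, since overlapping $(m+1)$-grams share a bit. So (1) grows at least as fast as $m^2$.

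The proof of Theorem 4 splits the deviation into layers, one for each lag $T(2^{-i})$. Layer $i$ has increments of size $O(2^{-i})$, so we can chain it starting from a $2^{-i}$-net. Letting lags vary along a chaining argument goes back at least to Doukhan et al. [1995].

The difficulty is that a function with small mean under $\pi$ can have a large conditional mean. The next lemma limits how often this happens. Its second part follows the replace-or-delete argument and the rare-disagreement estimate that Chen et al. [2026, Lemmas 4.2 and 5.2] use under Dobrushin's condition.

**Lemma 6.** *Let $0<\alpha\le1/4$, suppose that $\Phi=\sum_{j\ge0}(\phi(j)-\alpha)_+$ is finite, and let $1\le k\le N$ be an integer.*

*(i) If $h$ takes values in $[0,1]$, $u\ge\max\{\alpha,\pi h\}$ and $q\ge0$ is an integer, then*
$$\mathbb E\Big(\sum_{t=1}^N\mathbb E[h(Z_t)\mid\mathcal F_{t-q}]\Big)^k\le(4Nu+k\Phi)^k.$$

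*(ii) For $\mathcal D=\{|\ell-\ell'|:\ell,\ell'\in\ell_{\mathcal G},\ \pi|\ell-\ell'|\le\alpha\}$,*
$$\mathbb E\sup_{h\in\mathcal D}\Big(\sum_{t=1}^Nh(Z_t)\Big)^k\le4\alpha^{-2d}(92N\alpha+k\Phi)^k.$$

*Proof of Lemma 6.* Put $t_0=0$. We first show that for $u\ge\alpha$,
$$k!\sum_{1\le t_1\le\dots\le t_k\le N}\ \prod_{j=1}^k\big(u+\phi(t_j-t_{j-1})\big)\le(4Nu+k\Phi)^k.\tag{3}$$
Bound each factor by $2u+(\phi(t_j-t_{j-1})-\alpha)_+$ and expand. Consider the term in which a set $I$ of $p$ factors contributes $2u$. The tuple is determined by $(t_j)_{j\in I}$ and the gaps $t_j-t_{j-1}$ for $j\notin I$. There are at most $\binom{N+p-1}{p}\le(2N)^p/p!$ choices for the former. The term therefore sums to at most $(4Nu)^p\Phi^{k-p}/p!$. Since $k!/p!\le k^{k-p}$, summing over $I$ gives (3).

For (i), write $A_t=\mathbb E[h(Z_t)\mid\mathcal F_{t-q}]$. If $0\le s\le t$, then
$$\mathbb E[A_t\mid\mathcal F_{s-q}]=\mathbb E[h(Z_t)\mid\mathcal F_{s-q}]\le u+\phi(t-s).$$
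Conditioning successively from the last factor bounds $\mathbb E\prod_jA_{t_j}$ by the product in (3). Expanding the $k$th power proves (i).

For (ii), we may replace $\mathcal D$ by a countable dense subset. Let $Y_1,Y_2,\dots$ be i.i.d. from $\pi$, and define
$$\Psi_p(z_1,\dots,z_j)=\mathbb E_Y\sup_{h\in\mathcal D}\prod_{i=1}^jh(z_i)\prod_{i=1}^ph(Y_i).$$
Write $\sigma_p$ for its value when $j=0$. As a function of $z_j$, the quantity $\Psi_p(z_1,\dots,z_j)$ lies between $0$ and $\Psi_p(z_1,\dots,z_{j-1})$. Hence
$$\begin{aligned}\mathbb E[\Psi_p(Z_{t_1},\dots,Z_{t_j})\mid\mathcal F_{t_{j-1}}]\le{}&\Psi_{p+1}(Z_{t_1},\dots,Z_{t_{j-1}})\\&+\phi(t_j-t_{j-1})\Psi_p(Z_{t_1},\dots,Z_{t_{j-1}}).\end{aligned}$$
Iterating gives
$$\mathbb E\sup_{h\in\mathcal D}\prod_{j=1}^kh(Z_{t_j})\le\sum_{I\subseteq[k]}\sigma_{|I|}\prod_{j\notin I}\phi(t_j-t_{j-1}).$$
By (3) with $u=23\alpha$, it remains to prove
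$$\sigma_p\le4\alpha^{-2d}(23\alpha)^p.\tag{4}$$

This is clear for $p=0$. For $p\ge1$, draw $M=\lceil p/\alpha\rceil$ independent points $(Y_i,U_i)$ from $\pi\times\mathrm{Unif}[0,1]$. Associate with each $h=|\ell-\ell'|\in\mathcal D$ the symmetric difference $B_h$ of the two subgraphs. It has measure at most $\alpha$, and it contains $(z,U_i)$ with probability $h(z)$. Thus $\sigma_p$ is at most the probability that some $B_h$ contains the first $p$ points.

Given those points and such an $h$, the expected number of other points in $B_h$ is at most $p$. With probability at least $1/2$, there are at most $2p$ of them. So with probability at least $\sigma_p/2$, the first $p$ points lie in a trace of size at most $3p$. By Sauer's lemma, the number of traces of the sets $B_h$ is at most
$$\Big(\sum_{i\le d}\binom Mi\Big)^2\le\big(\alpha^{-d}(1+\alpha)^M\big)^2\le\alpha^{-2d}e^{2p+1/2}.$$
After a uniformly random permutation of the sample, a given trace of size at most $3p$ contains the first $p$ points with probability at most $(3p/M)^p\le(3\alpha)^p$. Exchangeability gives $\sigma_p\le2\sqrt e\,\alpha^{-2d}(3e^2\alpha)^p$, which implies (4). □

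We also need the inequality of Freedman [1975] with a delay.

**Lemma 7.** *Let $q\ge1$. Suppose that $X_t$ is $\mathcal F_t$-measurable, $|X_t|\le b$ and $\mathbb E[X_t\mid\mathcal F_{t-q}]=0$. Put $Q=\sum_{t=1}^N\mathbb E[X_t^2\mid\mathcal F_{t-q}]$. For all $w,y>0$,*
$$\mathbb P\Big[\Big|\sum_{t=1}^NX_t\Big|>2\sqrt{qyw}+bqy\ \text{ and }\ Q\le w\Big]\le2e^{-y}.$$

*Proof of Lemma 7.* Let $0<\lambda\le1/b$. We have $e^z\le1+z+z^2$ for $|z|\le1$. Therefore the product of $\exp(\lambda X_t-\lambda^2\mathbb E[X_t^2\mid\mathcal F_{t-q}])$ over any residue class modulo $q$ has mean at most one. Hölder's inequality gives $\mathbb E\exp((\lambda\sum_tX_t-\lambda^2Q)/q)\le1$. Thus $\sum_tX_t\le\lambda Q+qy/\lambda$ except with probability $e^{-y}$. Take $\lambda=\min\{1/b,\sqrt{qy/w}\}$, and repeat for $-X_t$. □

*Proof of Theorem 4.* **Choice of scales.** Let
$$D(\xi)=d\ln(e/\xi)+\ln(1/\delta),\qquad\rho(\xi)=\Lambda(T(\xi)D(\xi)),\qquad R=\int_0^1\rho(\xi)\,d\xi>0.$$
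Since $\Delta_N\le1$, we may assume $R\le1/16$. Put $\xi_i=2^{-i}$, and choose $J$ so that $\alpha=\xi_J$ lies in $(2R,4R]$. Set $q_0=0$. For $1\le i\le J$, set $q_i=T(\xi_i)$, $D_i=D(\xi_i)$ and $\gamma_i=\xi_i\rho(\xi_i)$.

The function $\rho$ is non-increasing, so $\gamma_i\le R<\xi_i/2$. It follows that $q_iD_i<N/4$ and
$$\gamma_i=\xi_i\sqrt{q_iD_i/N},\qquad\sum_{i=1}^J\gamma_i\le2\sum_{i=1}^J\int_{\xi_{i+1}}^{\xi_i}\rho(\xi)\,d\xi\le2R<\alpha.\tag{5}$$
For $1\le i\le l\le J$, we have $D_l\le(1+l-i)D_i$ and $\gamma_i\le\xi_l$. Consequently
$$\begin{aligned}\frac{\xi_iq_iD_l}{N}&\le(1+l-i)\frac{\gamma_i^2}{\xi_i}\le(1+l-i)2^{i-l}\gamma_i,\\ \sqrt{\frac{\xi_i\xi_lq_iD_l}{N}}&\le(1+l-i)2^{(i-l)/2}\gamma_i.\end{aligned}\tag{6}$$

We will apply Lemma 6 with this $\alpha$ and $k=\lceil D_J\rceil\le2D_J\le N$. Since $\phi(j)\le2\xi_i$ for $j\ge q_{i-1}$, and $\phi(j)\le\alpha$ for $j\ge q_J$, we have $\Phi\le2\sum_i\xi_iq_i$. The first line of (6) with $l=J$ gives
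$$k\Phi\le4\sum_{i=1}^J\xi_iq_iD_J\le4N\sum_{i=1}^J\gamma_i\le4N\alpha.\tag{7}$$

**Decomposition.** For $1\le l\le J$, let $\mathcal N_l$ be a $\xi_l$-net as in (2). For $l\ge2$, give each element of $\mathcal N_l$ a parent in $\mathcal N_{l-1}$ at distance at most $2\xi_l$. Let $\mathcal E_l$ be the set of differences between an element and its parent. Given $\ell\in\ell_{\mathcal G}$, choose $\ell_J\in\mathcal N_J$ within distance $\alpha$, and let $\ell_{J-1},\dots,\ell_1$ be its ancestors.

Define the random measures
$$\mu_i=\frac1N\sum_{t=1}^N\mathbb P[Z_t\in\cdot\mid\mathcal F_{t-q_i}],\qquad0\le i\le J.$$
Then $\mu_0$ is the empirical measure, and
$$\begin{aligned}(\mu_0-\pi)\ell={}&(\mu_0-\pi)(\ell-\ell_J)+(\mu_J-\pi)\ell_J\\&+\sum_{i=1}^J(\mu_{i-1}-\mu_i)\Big(\ell_i+\sum_{l=i+1}^J(\ell_l-\ell_{l-1})\Big).\end{aligned}\tag{8}$$

**The first two terms.** By Lemma 6(ii), (7) and Markov's inequality,
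$$\mathbb P\Big[\sup_{h\in\mathcal D}\mu_0h>96e^5\alpha\Big]\le4\alpha^{-2d}e^{-5D_J}\le\delta/3.$$
Outside this event, the first term of (8) has absolute value at most $C\alpha$ for every $\ell$. For the second term, almost surely
$$|(\mu_J-\pi)\ell_J|\le\frac1N\sum_{t=1}^N\phi(\min\{t,q_J\})\le\alpha+\frac\Phi N\le5\alpha.$$

**The layers.** Fix $1\le i\le l\le J$. Take $h\in\mathcal N_l$ if $i=l$, and $h\in\mathcal E_l$ if $i<l$. Put
$$X_t=\mathbb E[h(Z_t)\mid\mathcal F_{t-q_{i-1}}]-\mathbb E[h(Z_t)\mid\mathcal F_{t-q_i}].$$
Then $\mathbb E[X_t\mid\mathcal F_{t-q_i}]=0$. If $t\le q_{i-1}$, both $\sigma$-fields equal $\mathcal F_0$ and $X_t=0$. Otherwise both conditional laws lie within $\xi_{i-1}$ of $\pi$. As $|h|\le1$, we get $|X_t|\le8\xi_i$ in all cases.

Let $Q$ be as in Lemma 7 with $q=q_i$. If $i=l$, then $Q\le64N\xi_i\xi_l$. If $i<l$, then $X_t^2\le8\xi_i|X_t|$ gives
$$Q\le16\xi_i\sum_{t=1}^N\mathbb E\big[|h(Z_t)|\mid\mathcal F_{t-q_i}\big].$$
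By Lemma 6(i) with $u=2\xi_l$ and by (7), the last sum has $k$th moment at most $(12N\xi_l)^k$. In both cases, therefore, $Q\le192e^6N\xi_i\xi_l$ except with probability $e^{-6D_l}$.

Apply Lemma 7 with $y=6D_l$, followed by (6). Except with probability $3e^{-6D_l}$,
$$|(\mu_{i-1}-\mu_i)h|\le C(1+l-i)2^{(i-l)/2}\gamma_i.\tag{9}$$
The total failure probability over all triples $(i,l,h)$ is at most
$$\sum_{l\ge1}3l\,(30\cdot2^l)^d(e2^l)^{-6d}\,\delta\le\delta/3.$$
Summing (9) over $l\ge i$ gives $C\gamma_i$. By (5) and (8), with probability at least $1-\delta$ we have $\Delta_N\le C(\alpha+\sum_i\gamma_i)\le CR$. □

*Proof of Corollary 5(i) and (ii).* A Markov chain satisfies $T_{\mathrm{chain}}(\xi)\le\lceil\log_2(1/\xi)\rceil T_{\mathrm{chain}}(1/4)$ [Levin and Peres, 2017, Section 4.5]. Part (i) follows because $\ln(e/\xi)$ is integrable.

For (ii) and any $\epsilon'\in(0,1/2]$, the integral in Theorem 4 is at most
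$$\epsilon'+\sqrt{\frac{\tau_0}N}\int_{\epsilon'}^1\xi^{-a/2}\sqrt{D(\xi)}\,d\xi.\tag{10}$$
In the three cases, the last integral is at most $C_a\sqrt{D(1)}$, $\ln(1/\epsilon')\sqrt{D(\epsilon')}$ and $C_a(\epsilon')^{1-a/2}\sqrt{D(\epsilon')}$, respectively. Take $\epsilon'$ to be a small constant multiple of $\epsilon$. □

Part (iii) is proved in Section 5.

## 5 Appendix: Lower Bounds

The bounds below use the squared loss and learners that output an element of $\mathcal G$. The sources may have unbounded context, and those in (b)–(d) need not be stationary.

**Theorem 8.** *Fix $\mathcal V$, $d\ge1$, $\xi\in(0,1/2]$ and $\delta\in(0,1/16)$. Put $K=2+\lceil\log_{|\mathcal V|}(6d/\xi)\rceil$ and $n=2K$. Let $\tau:(0,1)\to\{6K,6K+1,\dots\}$ be non-increasing, and let $N\ge3Kd\ln(e/\xi)$. Each statement below holds for some class $\mathcal G$ whose losses have pseudo-dimension at most $d$, with sources satisfying $T\le\tau$.*

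*(a) Every learner, on some source, has excess risk at least $c\int_0^1\Lambda(\tau(\zeta)\ln(1/\delta))\,d\zeta$ with probability greater than $\delta$.*

*(b) Every learner, on some source, has excess risk at least $c\,\xi\Lambda(\tau(\xi)d)$ with probability at least $1/8$.*

*(c) On some source, $\mathbb E\Delta_N\ge c\,\xi\Lambda(\tau(\xi)d\ln(e/\xi))$.*

*(d) On some source, $\mathbb E\Delta_N\ge c\int_0^{\xi/d}\Lambda(\tau(\zeta)d\ln(e/\xi))\,d\zeta$.*

We construct processes $(W_s)_{s\in\mathbb Z}$ on a set $\mathcal W$ of at most $6d/\xi$ symbols, and then encode them as text. Call such a process **admissible with limit $\nu$** if, for every $\zeta\in(0,1)$,
$$d_{TV}\big(\mathbb P[W_s\in\cdot\mid W_{\le t}],\nu\big)\le\zeta\quad\text{whenever }s-t\ge\tau(\zeta)/2.$$

**Lemma 9.** *There is a randomized encoding that turns every admissible process into a source with $T\le\tau$. The sample depends on a fixed interval of at most $2N$ of the $W_s$. There are also hypotheses $g_h$, for $h\subseteq\mathcal W$, such that*
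$$\ell_{g_h}(Z_t)-\ell_{g_\emptyset}(Z_t)=\sum_{s=t}^{t+K}I_s\mathbb 1[W_s\in h],\qquad L(g_h)-L(g_\emptyset)=\kappa\,\nu(h).\tag{11}$$
*Here the $I_s$ are indicators independent of $W$, and $\kappa=(K+1)\mathbb EI_s\ge1/9$. For any family $\mathcal H$, the pseudo-dimension of $\{\ell_{g_h}:h\in\mathcal H\}$ is at most the VC dimension of $\mathcal H$.*

*Proof of Lemma 9.* Give the symbols distinct codewords of length $K$ that begin and end with $1$. At each integer position, toss an independent coin with heads probability $1/(3K)$. Let $I_s=1$ if coin $s$ is heads and the preceding $3K-1$ coins are tails. Then $\mathbb EI_s\ge1/(3eK)$.

Whenever $I_s=1$, write the codeword of $W_s$ starting at position $s$. Fill all other positions with $0$. The source outputs the positive positions and has an empty prompt. The sample involves only the $W_s$ with $2-K\le s\le N+2K$, and there are at most $2N$ of these.

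Codewords start at least $3K$ apart, so each window meets at most one. For $k\ge6K$, the window $Z_{t+k}$ is determined by coins after position $t+2K$ and by at most one symbol $W_s$. Those coins select the index $s$, and $s-(t+2K)\ge k-3K\ge k/2$. Meanwhile $\mathcal F_t$ is determined by the coins and symbols up to position $t+2K$. Let $\pi$ be the law of a window whose symbol is drawn independently from $\nu$. Admissibility then gives $\phi(\tau(\zeta))\le\zeta$.

Let $g_h$ predict $1$ with certainty if its context is the codeword of some $w\in h$ padded by zeros. Otherwise let it predict $0$ with certainty. The context of $Z_t$ contains a complete codeword exactly when one starts in $[t,t+K]$, and the next token is then $0$. This proves (11). On any fixed window, the loss depends on $h$ through at most one indicator $\mathbb 1[w\in h]$, which proves the dimension bound. □

*Proof of Theorem 8.* We use two standard facts [Tsybakov, 2009, Chapter 2]. If two laws have Kullback–Leibler divergence at most $y$, the two error probabilities of any test sum to at least $\max\{e^{-y}/2,\,1-\sqrt{y/2}\}$. Random signs with means $\theta$ and $-\theta$ have divergence at most $3\theta^2$ when $\theta\le1/2$.

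For an integer $M\ge1$, let $q_M(\zeta)$ be the largest odd integer not exceeding $\min\{\tau(\zeta)/2,M\}$. Note that $q_M(\zeta)\ge\min\{\tau(\zeta),M\}/6$.

**(a)** Put $\theta=\Lambda(\ln(1/\delta))/5$. Let $\eta_s$ be i.i.d. signs with mean $\omega\theta$, where $\omega\in\{\pm1\}$ is unknown. With independent $U_s$ uniform on $(0,1)$, let $W_s$ be the majority of the last $q_N(U_s)$ signs up to time $s$. If $s-t\ge\tau(\zeta)/2$ and $U_s\ge\zeta$, this majority uses only signs after time $t$. Hence $W$ is admissible.

For odd $q$, the mean of the majority of $q$ independent signs of mean $z$ vanishes at $z=0$ and has derivative
$$q\binom{q-1}{(q-1)/2}2^{1-q}(1-z^2)^{(q-1)/2}.$$
This is nonnegative, and it is at least $c\sqrt q$ for $0\le z\le q^{-1/2}$. Therefore
$$\omega\,\mathbb EW_s\ge c\int_0^1\min\{1,\theta\sqrt{q_N(\zeta)}\}\,d\zeta\ge c\int_0^1\Lambda(\tau(\zeta)\ln(1/\delta))\,d\zeta.$$

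Take $\mathcal H=\{\{1\},\{-1\}\}$. By (11), choosing the wrong hypothesis costs $\kappa|\mathbb EW_s|$. The sample depends on at most $3N$ signs, so its two possible laws have divergence at most $9N\theta^2\le\frac12\ln(1/\delta)$. For one value of $\omega$, the learner errs with probability at least $\sqrt\delta/4>\delta$.

**(b)** Let $\mathcal W=[d]\times\{\pm1\}$, $q=\min\{\lfloor\tau(\xi)/2\rfloor,N\}$ and $\theta=\Lambda(qd)/5$. Fix $\omega\in\{\pm1\}^d$, and divide time into blocks of length $q$. Each block independently draws a symbol consisting of a uniform index $j$ and a sign of mean $\theta\omega_j$. Each $W_s$ equals its block's symbol with probability $\xi$, and is otherwise a fresh uniform symbol. The conditional law of $W_s$ is always within $\xi$ of its marginal, and equals the marginal at lags of at least $q$. Hence $W$ is admissible.

Let $\mathcal H$ consist of the sets $\{(j,-\omega'_j):j\in[d]\}$ for $\omega'\in\{\pm1\}^d$. Each coordinate with $\omega'_j\ne\omega_j$ costs $\kappa\xi\theta/d$. The sample involves at most $4N/q$ blocks. Flipping one coordinate of $\omega$ therefore gives divergence at most $12N\theta^2/(qd)\le1/2$.

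For uniform $\omega$, each coordinate is thus wrong with probability at least $1/4$. So for some $\omega$, at least $d/8$ coordinates are wrong with probability at least $1/8$. This proves (b).

**The construction for (c) and (d).** We steer the noise down a tree, as in the lower bound for adaptive smoothed adversaries of Haghtalab et al. [2021]. Let $H$ be the least integer with $2^H-1\ge1/\xi$. Then
$$2^H-1\le3/\xi,\qquad\tfrac12\ln(e/\xi)\le H\le2\ln(e/\xi).$$
Let $\mathcal W$ be the edge set of $d$ disjoint complete binary trees of depth $H$, and let $\nu$ be uniform. Label the two edges below each internal node by $\pm1$. Let $\mathcal H$ contain $\emptyset$ and every union of one root-to-leaf path per tree. No two edges of the same tree are shattered, so the VC dimension is at most $d$.

Take $b=d$ for (c) and $b=1$ for (d). Starting at time $K+1$, run $P=dH/b$ phases of length $M=\lfloor(N-K)/P\rfloor$. The assumption on $N$ gives $N/3\le PM\le N-K$. Outside the phases, the $W_s$ are independent and uniform.

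Each tree has a current node, initially its root. In each phase $b$ trees are active, following a fixed schedule in which every tree is active $H$ times. Let $A$ be the set of $2b$ edges below their current nodes. Then
$$\beta=\nu(A)=\frac{b}{d(2^H-1)}\in\Big[\frac{b\xi}{3d},\frac{b\xi}{d}\Big].$$

Each phase uses an independent copy of a **signal** $(X_i,S_i)_{i=1}^M$, specified below, whose terms are each uniform on $[b]\times\{\pm1\}$. At step $i$ of the phase, with probability $\beta$ the process outputs the edge labelled $S_i$ below the $X_i$th active node. Otherwise it outputs a uniform edge outside $A$. At the end of the phase, the $j$th active node moves along the edge labelled by the sign of
$$\Sigma_j=\sum_{i=1}^MS_i\mathbb 1[X_i=j],$$
with ties resolved as $+1$.

Given everything before a phase, each output of that phase has law $\nu$. Within a phase, the conditional distance from $\nu$ is at most $\beta$ times the corresponding distance of the signal from uniform. We use these two facts to check admissibility.

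Let $h^*\in\mathcal H$ be the union of the paths followed. It is determined by the signals and contains exactly half of every set $A$. At the time $s$ corresponding to step $i$ of a phase,
$$\mathbb P[W_s\in h^*\mid\text{all signals}]-\nu(h^*)=\frac\beta2S_i\operatorname{sign}(\Sigma_{X_i}).$$
Over one phase, these terms sum to $\frac\beta2\sum_j|\Sigma_j|$. Each time in a phase appears in (11) for exactly $K+1$ windows, and times outside the phases contribute mean zero. Both signals below are symmetric in $j$. Comparing the deviations of $g_{h^*}$ and $g_\emptyset$ therefore gives
$$2\,\mathbb E\Delta_N\ge\frac{\kappa\beta Pb}{2N}\,\mathbb E|\Sigma_1|\ge\frac{\kappa\beta}{6}\cdot\frac{b\,\mathbb E|\Sigma_1|}{M}.\tag{12}$$

**(c)** Let the signal be constant on consecutive blocks of length $q=\min\{\lfloor\tau(\xi)/2\rfloor,M\}$, with independent uniform values. The conditional distance of $W_s$ from $\nu$ is at most $\beta\le\xi$, and it vanishes at lags of at least $q$. Hence $W$ is admissible.

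Put $\lambda=\lfloor M/q\rfloor/d$. The complete blocks contribute $qY$ to $\Sigma_1$, where $\mathbb EY^2=\lambda$ and $\mathbb EY^4\le\lambda+3\lambda^2$. By Hölder's inequality,
$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\tfrac12\min\{\lambda,\sqrt\lambda\}.$$
An incomplete block adds an independent centered term, which cannot decrease $\mathbb E|\Sigma_1|$. Thus $d\,\mathbb E|\Sigma_1|/M\ge\frac14\min\{1,\sqrt{dq/M}\}$. Since $M\le N/H$ and $\beta\ge\xi/3$, (12) proves (c).

**(d)** Take independent fair signs $\eta_{2-M},\dots,\eta_M$ and independent $U_i$ uniform on $(0,\xi/d)$. Let $S_i$ be the majority of the last $q_M(U_i)$ signs up to index $i$. As in (a), at lags of at least $\tau(\zeta)/2$ the conditional distance of $W_s$ from $\nu$ is at most $\beta\,\mathbb P[U_i<\zeta]\le\zeta$. Hence $W$ is admissible.

Let $S$ be the majority of all $2M-1$ signs, and condition on $q_M(U_i)=q$. Let $Y$ be the sum of the $q$ signs used by $S_i$, and let $Y'$ be the sum of the others, whose number is even. By symmetry,
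$$\mathbb E[S_iS\mid q]=\mathbb P[|Y'|<|Y|]\ge c\sqrt{q/M}.$$
Indeed, $\mathbb P[|Y|\ge\sqrt q/2]\ge3/16$ by the Paley–Zygmund inequality, and $\mathbb P[|Y'|<y]\ge cy/\sqrt M$ for $0<y\le\sqrt M$ by Stirling's formula. It follows that
$$\frac{\mathbb E|\Sigma_1|}{M}\ge\frac{\mathbb E[\Sigma_1S]}{M}\ge\frac{cd}{\xi}\int_0^{\xi/d}\sqrt{\frac{q_M(\zeta)}M}\,d\zeta.$$
Since $M\le N/(dH)$ and $\beta\ge\xi/(3d)$, (12) proves (d). □

*Proof of Corollary 5(iii).* Take $\tau(\zeta)=\lfloor\tau_0\zeta^{-a}\rfloor$. Split $\Gamma=\Gamma_d(\epsilon)+\Gamma_\delta(\epsilon)$ into its dimension and confidence terms. Put $\epsilon'=A_a\epsilon$, where the constant $A_a\ge1$ is chosen at the end. For small $\epsilon$ we have $\epsilon'\le1/16$, and also $d\le(\epsilon')^{-1/2}$ if $a=2$. Every $\xi$ used below is at least $\epsilon'$. The assumption on $\tau_0$ then ensures the hypotheses of Theorem 8 on both $\tau$ and $N$.

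First let $N=\lceil\tau_0\Gamma_\delta(\epsilon')\rceil$, and apply (a) with $d=1$ and $\xi=1/2$. Its integrand is at least:

- $c\epsilon'$ on $(0,1)$, if $a<2$;
- $c\epsilon'/(\zeta\ln(1/\epsilon'))$ on $(\epsilon',1)$, if $a=2$;
- $c$ on $(0,\epsilon')$, if $a>2$.

Applying the conclusion to an empirical risk minimizer gives $\mathbb P[\Delta_N\ge c\epsilon']>\delta$.

Next let $N=\lceil\tau_0\Gamma_d(\epsilon')\rceil$. If $a<2$, part (b) with $\xi=1/2$ gives the same conclusion. If $a>2$, use (c) with $\xi=\epsilon'$. If $a=2$, use (d) with $\xi=(\epsilon')^{1/4}$; its integrand is at least $c\epsilon'/(\zeta\ln(1/\epsilon'))$ on $(\epsilon',(\epsilon')^{3/4})\subseteq(0,\xi/d)$. In both of these cases, $\mathbb E\Delta_N\ge c\epsilon'$.

At this $N$, Theorem 4 and (10) give $\mathbb P[\Delta_N>C_a\epsilon'\sqrt{1+y}]\le e^{-y}$ for all $y>0$. Hence $\mathbb E\Delta_N^2\le C_a(\epsilon')^2$. The Paley–Zygmund inequality yields $\mathbb P[\Delta_N\ge c\epsilon']\ge c'_a$, which exceeds $\delta$ when $\delta$ is small enough.

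None of these constants depends on $A_a$. Choose $A_a$ so that $c\epsilon'>\epsilon$. Uniform convergence then fails at both values of $N$, so
$$N^*\ge\tau_0\max\{\Gamma_d(\epsilon'),\Gamma_\delta(\epsilon')\}\ge c_a\tau_0\Gamma.\qquad\square$$

For $a<2$ this proof uses only (a) and (b), so under the same conditions no learner improves on empirical risk minimization by more than a factor depending on $a$. For $a\ge2$, we have shown that the logarithms multiplying $d$ are necessary for uniform convergence. We have not determined whether a different learner can avoid them.
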